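# Exact Limits on Signal and Noise in Periodically Modulated Neural Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which combinations of signal and noise a neural medium can produce under a sinusoidal modulation of its threshold and a white noise current. The media are finite networks of identical sigmoidal neurons, either purely excitatory or with independent noise in each neuron. The output is a Lipschitz function of the distances to threshold, such as the mean firing rate. We prove one inequality between output signal and output noise, without assuming weak signals or weak noise. It implies that the gain in signal-to-noise ratio never exceeds 2. We then prove that there is no other restriction. On a compact range of positive amplitudes, frequencies and noise levels, every continuous response that is continuously differentiable in the amplitude and obeys the inequality is approximated uniformly by monostable media with symmetric excitatory connections. For a fixed medium in the limit of slow modulation, the best bound on the gain is 3/2.

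## I. Introduction

The signal-to-noise ratio (SNR) of a periodically driven nonlinear system can increase when noise is added. This effect, stochastic resonance (SR), has been observed in brain slices whose firing threshold was modulated by an electric field [2]. Vilar, Solé and Rubí [1] studied it in a mean field model of an excitatory medium and found it in both the monostable and the bistable regime. They pointed to spatial structure and inhibitory neurons as the next ingredients to be included.

Their work raises two questions. If bistability is not what produces a resonance, which resonance curves can a medium have, and does inhibition allow new ones? And how good can the output be, compared with the noisy input?

The second question has a long history. Within linear response, the ratio $G$ of output SNR to input SNR is at most 1 [3,4,5]. Beyond that regime, gains above 1 have been found numerically for strong sinusoids [5,6], and a gain above 8 for trains of pulses [5]. Arrays of bistable elements reach about 1.3 for a sinusoid, and their optimization was left open in Ref. [7]. For narrow-band noise, a hard limiter is known to give a factor 2 at high input SNR [8]. We know of no earlier upper bound for general dynamical systems beyond linear response. As to the first question, particular systems with many resonance peaks have been constructed [9], but we know of no classification.

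This paper answers both questions for the media defined in Sec. II. Let $A$ be the amplitude of the input and $D$ the noise level. Let $Z$ be the complex amplitude of the mean output at the driving frequency $\omega$, and $N$ the output noise density at that frequency. We prove that, for almost every $A$,

$$
N\;\ge\;4D\left(\left|\frac{\partial Z}{\partial A}\right|^2+\left|\frac{Z}{A}\right|^2\right). \tag{1}
$$

We also prove that, on compact parameter ranges and up to an arbitrarily small error, Eq. (1) is the only law relating $Z$ and $N$. It remains the only law if the medium is required to be monostable and purely excitatory.

The proof of Eq. (1) uses the Cramér–Rao method, in the form of Hammersley, Chapman and Robbins [10]. This method underlies the fluctuation–response inequalities of statistical physics [11–13]. In particular, Dechant [12] bounds the linear response at finite frequency and suggests extending the approach to periodic forcing of finite strength. What we add is that invariance under time shifts fixes the response to a change of phase at every amplitude. Most of the work lies in the converse.

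The paper is organized as follows. Section II defines the model. Section III proves Eq. (1), and Sec. IV proves the converse. Section V treats slow modulations, and Sec. VI discusses the results and their scope.

## II. Spatial Model

We consider $n$ neurons with transmembrane potentials $V_i$. With time measured in units of the membrane time constant,

$$
\dot V_i=-V_i+\sum_j w_{ij}\,\Phi\big(V_j-\theta_j-\vartheta(t)\big)+\xi(t)+\sigma\xi_i(t),
\qquad \Phi(x)=\frac1{1+e^{-\nu x}} . \tag{2}
$$

The gain $\nu>0$ is fixed throughout. The $\theta_j$ are static thresholds and $\vartheta(t)$ is their common modulation. The applied current $\xi$ is Gaussian white noise with correlation $2D\delta(t-t')$, where $D>0$. The $\xi_i$ are independent standard white noises, intrinsic to the neurons. The case $n=1$, $\sigma=0$ is the model of Ref. [1] with an oscillating threshold. Larger $n$ gives discrete versions of its spatial equation.

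We call the medium *admissible* if either all $w_{ij}\ge0$ or $\sigma>0$. The size, the connections and the number of stable states are otherwise arbitrary.

In the variables $x_i=V_i-\vartheta(t)$, Eq. (2) becomes

$$
\dot x_i=-x_i+\sum_j w_{ij}\Phi(x_j-\theta_j)+u(t)+\sigma\xi_i(t),
\qquad u=s+\xi , \tag{3}
$$

with $s=-\vartheta-\dot\vartheta$. A sinusoidal modulation of amplitude $\alpha$ gives, for a suitable origin of time, $s=A\cos\omega t$ with $A=\alpha\sqrt{1+\omega^2}$. Equation (3) also describes a signal injected as a current. The output is $y=g(x)$, with $g$ Lipschitz.

To define signal and noise, we need the medium to forget its initial state.

**Lemma 1.** *Fix an admissible medium, an output, $D>0$ and $A_0$. There are $C,\gamma>0$ such that, for every signal with $|s|\le A_0$ and all initial states $x,x'$,*

$$
|\mathbb E_x\,y(t)-\mathbb E_{x'}\,y(t)|\le C(1+|x|+|x'|)\,e^{-\gamma t}. \tag{4}
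$$

*Proof.* Since $\Phi$ is bounded,

$$
x_i(t)=e^{-t}x_i+O(t)+\sigma O_i(t)+b_i(t),\qquad |b_i|\le B, \tag{5}
$$

where $O$ and $O_i$ are the Ornstein–Uhlenbeck processes started at zero and driven by $\xi$ and $\xi_i$. In particular, all moments stay bounded.

Suppose that $\sigma>0$. The diffusion is nondegenerate, so its unit-time transition density is bounded below on compact sets, uniformly in $s$. By Eq. (5), $1+|x|$ is a Lyapunov function, also uniformly in $s$. By Harris' theorem in the form of Ref. [14], every unit-time kernel is then a strict contraction, with the same factor, in one weighted total variation norm. This gives Eq. (4).

Suppose instead that $w_{ij}\ge0$. We use an ordering argument like that of Ref. [15]. Solutions driven by the same noises preserve the coordinatewise order. A Lipschitz function is a difference of two increasing Lipschitz functions, so we may take $g$ increasing. Put $\ell=\ln(1+|x|+|x'|)$. For $t\le2\ell$, Eq. (5) bounds the left side of Eq. (4) by $Ce^{\ell-t/2}$.

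For $t>2\ell$, drive the two copies with the same $\xi_i$ and with independent currents $\xi,\xi'$. At the first integer time in $[t/2,t]$ at which $O-O'\ge2B+1$, Eq. (5) shows that the first copy lies above the second. From that time on, use the same current in both. The probability that the Ornstein–Uhlenbeck process $O-O'$ misses this level at all these times is at most $Ce^{-ct}$. By the Cauchy–Schwarz inequality, $\mathbb E_{x'}y(t)-\mathbb E_xy(t)\le Ce^{-ct/2}$. Exchanging $x$ and $x'$ completes the proof. ∎

For a periodic signal, Lemma 1 and Eq. (5) imply that the law of $x(t)$ tends to a unique periodic regime. With the Markov property they also give

$$
|\mathrm{Cov}(y(t),y(t+r))|\le Ce^{-\gamma|r|}. \tag{6}
$$

Let $Y_t=\int_0^t y(r)e^{-i\omega r}dr$. We can then define $Z$ and $N$ by

$$
\mathbb E\,Y_t=tZ+O(1),\qquad N=\lim_{t\to\infty}t^{-1}\,\mathbb E|Y_t-\mathbb EY_t|^2 . \tag{7}
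$$

Both are independent of the initial state. For a fixed initial state and period, the $O(1)$ term is uniform over $|s|\le A_0$.

Up to a conventional constant, the SNR is $|Z|^2/N$. The input $u$ itself has $Z=A/2$ and $N=2D$. Hence, when $N>0$, the gain is

$$
G=\frac{8D|Z|^2}{A^2N}. \tag{8}
$$

Angular brackets will denote averages over one period.

## III. A Bound on the Response

A small change of the signal is hard to detect against the noise. If such a change moves the mean output appreciably, the output must therefore fluctuate. To express this, for $c\in\mathbb C$ we write $N_c=\lim t^{-1}\mathrm{Var}\,\mathrm{Re}(\bar cY_t)$. Then $N=N_1+N_i$.

**Lemma 2.** *Let $s_\delta$ be uniformly bounded signals of period $2\pi/\omega$, with $s_\delta=s+\delta\psi+o(\delta)$ in mean square. Then*

$$
\limsup_{\delta\to0}\frac{\big|\mathrm{Re}\,\bar c\,(Z[s_\delta]-Z[s])\big|^2}{\delta^2}
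\le\frac{\langle\psi^2\rangle}{2D}\,N_c[s]. \tag{9}
$$

*The same holds for constant signals with $\omega=0$.*

*Proof.* Start the medium at $x=0$. Fix $\epsilon>0$ and choose $t=t(\delta)$, a multiple of the period, with $t\delta^2\to\epsilon$. Let $\Lambda$ be the likelihood ratio of the inputs $s_\delta+\xi$ and $s+\xi$ on $[0,t]$. By the Cameron–Martin formula,

$$
\mathrm{Var}\,\Lambda=e^{\,t\langle(s_\delta-s)^2\rangle/2D}-1\;\longrightarrow\;e^{\,\epsilon\langle\psi^2\rangle/2D}-1 .
$$

The variable $W=\mathrm{Re}(\bar cY_t)$ is the same function of the input and the intrinsic noises in both cases. Hence the difference of its two means is $\mathrm{Cov}(\Lambda,W)$. By Eq. (7) and the Cauchy–Schwarz inequality,

$$
\big|\,t\,\mathrm{Re}\,\bar c\,(Z[s_\delta]-Z[s])+O(1)\big|^2\le \mathrm{Var}\,\Lambda\cdot\mathrm{Var}\,W .
$$

Divide by $t$ and let $\delta\to0$. The left side of Eq. (9) is then at most $N_c(e^{\epsilon\langle\psi^2\rangle/2D}-1)/\epsilon$. Finally let $\epsilon\to0$. ∎

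We apply this to sinusoids. By Eq. (6), $N$ is locally bounded in $A$. Lemma 2 then bounds the Dini derivatives of $Z(A)$ at every point, so $Z$ is locally Lipschitz in $A$.

Equation (3) depends on time only through its input, and its periodic regime is unique. The signal $A\cos(\omega t+\phi)$ therefore produces exactly the amplitude $e^{i\phi}Z(A)$. Consider the family

$$
s_\delta=(A+\delta\cos\beta)\cos\!\big(\omega t+\delta A^{-1}\sin\beta\big).
$$

It has $\langle\psi^2\rangle=1/2$ for every angle $\beta$. At a point where $Z$ is differentiable,

$$
\frac{d}{d\delta}Z[s_\delta]\Big|_{\delta=0}=\cos\beta\;\partial_AZ+\sin\beta\;\frac{iZ}{A}.
$$

Maximizing Eq. (9) over $\beta$ gives

$$
\big(\mathrm{Re}\,\bar c\,\partial_AZ\big)^2+\big(\mathrm{Re}\,\bar c\,iZ/A\big)^2\le\frac{N_c}{4D}.
$$

The sum of the cases $c=1$ and $c=i$ is Eq. (1). The choice $\beta=\pi/2$ requires no differentiability in $A$, and gives $N\ge4D|Z/A|^2$ at every amplitude. We have proved the following.

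**Theorem 1.** *For every admissible medium, every Lipschitz output and all $\omega,D>0$, the amplitude $Z$ is locally Lipschitz in $A$, and Eq. (1) holds wherever it is differentiable. At such points, if $Z\ne0$,*

$$
G\le\frac{2}{1+\eta^2},\qquad \eta=\left|\frac AZ\frac{\partial Z}{\partial A}\right| . \tag{10}
$$

*At every $A>0$ one has $N\ge4D|Z/A|^2$, and hence $G\le2$.*

Linear response corresponds to $\eta=1$, where the known bound $G\le1$ is recovered. Since $\eta\ge|\partial\ln|Z|/\partial\ln A|$, a gain above 1 is impossible wherever $|Z|$ grows at least in proportion to $A$.

The same argument applies to a Lipschitz periodic signal $s=\sum_k s_ke^{ik\omega t}$ with $s_1\neq0$. Its gain is $2D|Z|^2/(|s_1|^2N)$, and the family $s_\delta(t)=s(t+\delta)$ gives

$$
G\le 2\sum_{k\ge1}k^2\,\frac{|s_k|^2}{|s_1|^2}.
$$

Large gains thus require strong harmonics, as in the pulse trains of Ref. [5].

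## IV. Realization by Excitatory Media

We now show that Eq. (1) is the only restriction. Fix a box

$$
\mathcal B=[A_1,A_2]\times[\omega_1,\omega_2]\times[D_1,D_2]\subset(0,\infty)^3,\qquad A_1<A_2 .
$$

A *target* is a pair of continuous functions $Z^*:\mathcal B\to\mathbb C$ and $N^*:\mathcal B\to\mathbb R$ with $\partial_AZ^*$ continuous.

We call a medium *simple* if:

- $\sigma=0$, and $w$ is symmetric with nonnegative entries;
- the spectral radius of $\nu w/4$ is less than 1;
- the output is $\sum_jc_j\Phi(x_j-\theta_j)$ with all $c_j\ge0$.

Since $0\le\Phi'\le\nu/4$, any two trajectories of a simple medium with the same input approach each other exponentially. Simple media are therefore monostable.

We first build an abstract detector with a prescribed response, and then imitate it with neurons.

### A. Control of signal and noise

Let the input act for all times. For real $f\in L^1\cap L^2(0,\infty)$, write $(f*u)(t)=\int_0^\infty f(r)u(t-r)\,dr$. For a causal functional $y$ of the input, let $y_r(t)=\delta y(t)/\delta u(t-r)$ be its Malliavin derivative. It obeys the chain rule, and $(f*u)_r=f(r)$. Define

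$$
\|y\|=\sup\|y(t)\|_{L^2}+\int_0^\infty\sup\|y_r(t)\|_{L^2}\,dr , \tag{11}
$$

with suprema over $t$ and $\mathcal B$.

The Gaussian Poincaré inequality [16] states that $\mathrm{Var}\,Y_t\le2D\int\mathbb E|\delta Y_t/\delta u(v)|^2dv$. By Young's inequality, the right side is at most $2Dt\|y\|^2$. Hence the seminorm

$$
[y]=\sup_{\mathcal B}\big(|Z[y]|+N[y]^{1/2}\big)
$$

satisfies $[y]\le C\|y\|$. Two outputs that are close in either sense have uniformly close signal and noise.

A *smooth filter* is a functional $F(f_1*u,\dots,f_d*u)$, where $F$ is smooth and $F$ and $\nabla F$ have polynomial growth. The function $F$ and the kernels may not depend on $(A,\omega,D)$.

### B. An ideal detector

**Lemma 3.** *If a target obeys Eq. (1) on $\mathcal B$, it is a uniform limit of the responses $(Z,N)$ of smooth filters.*

*Proof.* Approximate $Z^*$, together with $\partial_AZ^*$, by a polynomial. Approximate $N^*$ by a polynomial and increase it slightly. We may thus assume that the target is smooth and that Eq. (1) is strict. Then

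$$
N^*=4D\big(|\partial_AZ^*|^2+|Z^*/A|^2\big)+2D\,\Gamma^2 \tag{12}
$$

with $\Gamma$ smooth and real. Extend $Z^*$ and $\Gamma$ to smooth functions of compact support in $(0,\infty)^3$.

Let $b$ be a smooth probability density supported in $[0,1]$. Put $b_M(r)=b(r/M)/M$ and $\hat b(x)=\int b(r)e^{ixr}dr$. The narrow-band filter

$$
X^M_\lambda(t)=2\int_0^\infty b_M(r)e^{i\lambda r}u(t-r)\,dr
$$

is Gaussian, with variance $O(1/M)$ and mean

$$
Ae^{i\omega t}\,\hat b\big(M(\lambda-\omega)\big)+Ae^{-i\omega t}\,\hat b\big(M(\lambda+\omega)\big). \tag{13}
$$

The detector must infer $D$ and $\omega$ from the input. It must do so with estimates whose derivatives are small, since otherwise they would add output noise.

*Estimate of the noise level.* For an integer $L$, let $e_k=\sqrt L\,\mathbf 1_{[(k-1)/L,\,k/L)}$ and

$$
\hat D=\frac1{2L}\sum_{k=1}^L(e_k*u)^2 .
$$

The variables $e_k*u$ are independent Gaussians, with variance $2D$ and mean $O(L^{-1/2})$. On the support of $e_k$ we have $\hat D_r=L^{-1/2}\,e_k*u$, and $\hat D_r=0$ for $r>1$. Hence $\|\hat D-D\|=O(L^{-1/2})$.

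*Estimate of the frequency.* Let $\lambda_j$ run over the multiples of $1/L$ in $[\omega_1/2,\omega_2+1]$. Take a smooth $\chi:\mathbb C\to[0,1]$ equal to 0 for $|X|\le A_1/4$ and to 1 for $|X|\ge A_1/2$. Take a smooth function $\kappa\ge1/2$ with $\kappa(Q)=Q$ for $Q\ge1$. Put

$$
\chi_j=\chi(X^L_{\lambda_j}),\qquad Q=\sum_j\chi_j,\qquad \hat\omega=\frac1{\kappa(Q)}\sum_j\lambda_j\chi_j .
$$

The variable $\hat\omega$ is bounded uniformly in $L$. Outside an event of probability $O(Le^{-cL})$, all the $X^L_{\lambda_j}(t)$ lie within $A_1/8$ of their means. When they do, and $L$ is large, Eq. (13) has two consequences.

First, $\chi_j=1$ for the $\lambda_j$ nearest to $\omega$, because $|\hat b(x)|\ge\cos\frac12$ for $|x|\le\frac12$. So $Q\geq1$. Second, $\chi_j$ and its derivative vanish unless $|\lambda_j-\omega|\le R/L$, where $R$ is a constant, because $\hat b$ tends to zero at infinity. Therefore $|\hat\omega-\omega|\le R/L$, and

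$$
|\hat\omega_r|=\Big|Q^{-1}\sum_j(\lambda_j-\hat\omega)(\chi_j)_r\Big|\le CL^{-1}b_L(r).
$$

On the exceptional event, $|\hat\omega_r|\le CL^2b_L(r)$. It follows that $\|\hat\omega-\omega\|=O(1/L)$. Both this estimate and the one for $\hat D$ remain true if $L^2$ is replaced by any $L^p$, $p<\infty$, in Eq. (11).

*The detector.* For $X\in\mathbb C$ and real $X_0,\lambda,\Delta$, define

$$
H(X,X_0,\lambda,\Delta)=2\,\mathrm{Re}\left\{\frac X{|X|}\Big[Z^*(|X|,\lambda,\Delta)+X_0\,\Gamma(|X|,\lambda,\Delta)\Big]\right\}.
$$

This function is smooth, and its derivatives are $O(1+|X_0|)$. Let

$$
y=H\big(X^M_{\hat\omega},\,b_M*u,\,\hat\omega,\,\hat D\big).
$$

Fix $M$. The Taylor series of $e^{i\lambda r}$ converges uniformly for $r\le M$ and bounded $\lambda$. Truncating it in $X^M_{\hat\omega}$ shows that $y$ is a limit in $\|\cdot\|$ of smooth filters. The series also shows that $\sup_\lambda|\partial_\lambda X^M_\lambda|$, over bounded $\lambda$, has moments of all orders. By the chain rule and Hölder's inequality, as $L\to\infty$, $y$ converges in $\|\cdot\|$ to

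$$
y^\circ=H\big(X^M_\omega,\,b_M*u,\,\omega,\,D\big).
$$

Now let $M\to\infty$. The pair $(X^M_\omega,b_M*u)$ tends to $(Ae^{i\omega t},0)$ in every $L^p$, uniformly in $t$ and $\mathcal B$. The kernels of these two filters have bounded $L^1$ norm. Expanding $H$ to first order at this point gives

$$
y^\circ(t)=2\,\mathrm{Re}(Z^*e^{i\omega t})+\int b_M(t-v)\,2\,\mathrm{Re}\big[e^{i\omega t}h(v)\big]\,\xi(v)\,dv+y^{\rm rem}(t),
$$

where $\|y^{\rm rem}\|\to0$ and

$$
h(v)=2\,\partial_AZ^*\cos\omega v-2i\,\frac{Z^*}A\sin\omega v+\Gamma .
$$

The first term has amplitude $Z^*$ and no noise. The second has zero mean. For $0\le v\le t-M$, it contributes to $Y_t$ the noise $\xi(v)$ with coefficient

$$
h(v)+\bar h(v)\,e^{-2i\omega v}\,\hat b(-2\omega M)=h(v)+o(1).
$$

Its noise density thus tends to $2D\langle|h|^2\rangle$, which equals $N^*$ by Eq. (12). All limits are uniform on $\mathcal B$. ∎

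### C. Imitation by excitatory neurons

A purely excitatory medium can compute only increasing functionals of its input [for static networks, see Ref. 17]. The detector is not increasing. We will make it so by adding a large linear filter, and then cancel that filter on $[\omega_1,\omega_2]$ with further excitatory terms. The following fact makes the cancellation possible.

**Lemma 4.** *Every continuous complex function on $[\omega_1,\omega_2]$ is a uniform limit of finite sums $\sum_{k\ge1}c_k(1+i\omega)^{-k}$ with $c_k\ge0$.*

*Proof.* Let $\mathcal A$ be the arc traced by $z=(1+i\omega)^{-1}$. If the claim fails, the Hahn–Banach theorem gives a nonzero complex measure on $\mathcal A$ whose moments of order $k\ge1$ have nonnegative real parts. Adding its mirror image gives a nonzero measure $\mu$ on the disjoint union $\mathcal A\cup\bar{\mathcal A}$ with $a_k=\int z^kd\mu\ge0$ for all $k\ge1$. Near $\zeta=0$,

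$$
\sum_{k\ge1}a_k\zeta^k=\int\frac{z\zeta}{1-z\zeta}\,d\mu(z).
$$

The right side is bounded at infinity. It is analytic outside the two segments $1\pm i[\omega_1,\omega_2]$, which do not meet the real axis. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at a positive real point. The series is therefore entire. It agrees with the right side outside the segments, so it is bounded and hence zero.

Thus $z\,d\mu$ annihilates all polynomials. The set $\mathcal A\cup\bar{\mathcal A}$ has empty interior and connected complement, so polynomials are dense in the continuous functions on it, by Mergelyan's theorem. This forces $\mu=0$, a contradiction. ∎

**Lemma 5.** *For every smooth filter $y$ and every $\epsilon>0$, there is a simple medium whose output $y'$ in the periodic regime satisfies $[y-y']<\epsilon$.*

*Proof.* Let $K(r)=e^{-r}$, and put $U_1=K*u$ and $U_{k+1}=K*U_k$. The filter $U_k$ has kernel $r^{k-1}e^{-r}/(k-1)!$ and transfer function $(1+i\omega)^{-k}$.

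*Step 1: reduction to a polynomial.* This step follows the Wiener–Laguerre idea [18]. We may take the kernels $f_k$ of $y$ to be linearly independent. The Gaussian vector $(f_k*u)_k$ then has density at most $Ce^{-c|X|^2}$, uniformly in $t$ and $\mathcal B$. Polynomials are dense in the Sobolev space $W^{1,2}$ with this weight. So we may replace $F$ by a polynomial, with a small error in $\|\cdot\|$.

The functions $r^ke^{-r}$ span a dense subspace of $L^1\cap L^2$. Indeed, a continuous functional annihilating them is given by an element of $L^\infty+L^2$ whose Laplace transform vanishes near 1. By Hölder's inequality, a polynomial filter depends continuously on its kernels in $L^1\cap L^2$. We may therefore assume that $y=P(U_1,\dots,U_m)$ with $P$ a polynomial.

*Step 2: populations.* A population is a group of neurons with the same incoming weights and different thresholds. In the periodic regime its neurons share one value of $x$. It transmits $\sum_jc_j\Phi(x-\theta_j)$ with $c_j\ge0$. Additive constants can be ignored, since they are absorbed in later thresholds and do not affect $Z$ or $N$ when $\omega>0$.

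Call a function $p$ *reachable* if $p'=\varrho*\Phi'$ on $\mathbb R$ for some bounded continuous $\varrho\ge0$. Riemann sums over the thresholds give population functions $p_n$ that converge to $p$ in $C^1$ on compact sets, with uniformly bounded derivatives. Since $\Phi'$ is a probability density, the identity function is reachable.

An *ideal circuit* is a finite ordered list of variables, each of the form

$$
x=U_1+K*\sum_lp_l(x^{(l)}),
$$

where the $x^{(l)}$ are earlier variables and the $p_l$ are reachable. Its output is a sum of reachable functions of its variables. Each variable has bounded moments and satisfies a deterministic bound $|x_r|\le k(r)$ with $k$ integrable.

Replacing each $p$ by $p_n$ gives a feed-forward excitatory medium of the form (3), with $\sigma=0$. Its output converges in $\|\cdot\|$ to that of the circuit, by induction along the list. Indeed, $K*$ does not increase $\|\cdot\|$. If $x^n\to x$, then $p_n(x^n)\to p(x)$ and $p_n'(x^n)\to p'(x)$ in $L^2$, uniformly, and

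$$
\big|\big(p_n(x^n)-p(x)\big)_r\big|\le C|x^n_r-x_r|+k(r)\,|p_n'(x^n)-p'(x)| .
$$

It now suffices to imitate $y$ by an ideal circuit, and then to make the connections symmetric.

*Step 3: the polynomial, up to a linear filter.* For $\beta\ge0$, the recursion $S_1=U_1$, $S_{k+1}=U_1+\beta K*S_k$ defines circuit variables

$$
S_k=\sum_{j\le k}\beta^{j-1}U_j . \tag{14}
$$

Take $\beta=1$. The further variables $U_1+\sum_{k<m}\beta_k\,K*S_k$, with $\beta_k\ge0$, have the form $U_1+\sum_{j=2}^ma_jU_j$. Here $(a_j)$ ranges over a set with nonempty interior. Distinct monomials in the $a_j$ are linearly independent on this set, so the powers of these variables span all polynomials in $U_1,\dots,U_m$. Hence

$$
P=\sum_lq_l(x^{(l)}),
$$

with finitely many circuit variables $x^{(l)}$, each linear in $u$, and polynomials $q_l$ of one variable.

Convolution with $\Phi'$ is invertible on polynomials, since it preserves the leading term. So $q_l'=\varrho_l*\Phi'$ for a polynomial $\varrho_l$. Cut $\varrho_l$ off continuously outside a large interval, and let $\tilde q_l$ be the resulting function, with $\tilde q_l(0)=q_l(0)$. As the interval grows, $\tilde q_l\to q_l$ in $C^1$ on compact sets, under a fixed polynomial bound. Thus $\tilde q_l(x^{(l)})\to q_l(x^{(l)})$ in $\|\cdot\|$.

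Fix the cutoff. Then $\tilde q_l(x)+\Lambda_lx$ is reachable for a large constant $\Lambda_l$. We obtain an ideal circuit whose output is arbitrarily close in $\|\cdot\|$ to

$$
P+\sum_l\Lambda_lx^{(l)} .
$$

*Step 4: cancellation of the linear filter.* A linear filter with transfer function $\Psi$ has $Z=A\Psi(\omega)/2$ and $N=2D|\Psi(\omega)|^2$. It is therefore small in the seminorm $[\,\cdot\,]$ if $\Psi$ is small on $[\omega_1,\omega_2]$. By Lemma 4, there are $c_k\ge0$ for which

$$
\sum_l\Lambda_lx^{(l)}+\sum_kc_kU_k
$$

is as small as we wish in this seminorm. By Eq. (14), $\beta^{1-k}S_k\to U_k$ as $\beta\to\infty$. We add to the circuit a second chain with large $\beta$, and add $\sum_kc_k\beta^{1-k}S_k$ to its output. This output, and by Step 2 that of a feed-forward excitatory medium, is now arbitrarily close to $y$ in $[\,\cdot\,]$.

*Step 5: symmetric connections.* Number the neurons of that medium $1,\dots,n$, so that $w_{ij}>0$ only if $j<i$. For a large integer $J$, replace neuron $i$ by $n_i=J^{n-i}$ copies, sharing its output weight equally. For $j<i$, join each copy of $i$ and each copy of $j$, in both directions, with weight $w_{ij}/n_j$.

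States in which the copies agree obey Eq. (3) with a matrix $w'$. It coincides with $w$ below the diagonal, and its other entries are $O(1/J)$. Since $w$ is nilpotent, $\nu w'/4$ has spectral radius less than 1 for large $J$. There is then a positive vector $v$ with $(\nu/4)w'v<v$. Repeating its entries over the copies gives the same inequality for the enlarged network, which is therefore simple. In its periodic regime the copies agree.

Let $x'$ be that regime. The vector $d$ with entries $\sup|x_i'-x_i|$ satisfies $d\le(\nu/4)wd+O(1/J)$, so $d=O(1/J)$. Differentiating Eq. (3), the vector $k'(r)=\sup|x'_r|$ satisfies

$$
k'\le K+(\nu/4)\,K*w'k' ,
$$

so $\int k'$ is bounded uniformly in $J$. The vector $k(r)=\sup|x'_r-x_r|$ satisfies

$$
k\le K*\big[(\nu/4)\,wk+O(1/J)\,|k'|\big],
$$

so $\int k=O(1/J)$. The two outputs therefore differ by $O(1/J)$ in $\|\cdot\|$. ∎

### D. The set of possible responses

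**Theorem 2.** *For a target $(Z^*,N^*)$ on $\mathcal B$, the following statements are equivalent.*

*(a) It is a uniform limit of responses of admissible media with Lipschitz outputs.*

*(b) It obeys Eq. (1) throughout $\mathcal B$.*

*(c) It is a uniform limit of responses of simple media.*

*Proof.* Lemmas 3 and 5 show that (b) implies (c). Simple media are admissible, so (c) implies (a). By Theorem 1, every admissible medium satisfies

$$
|Z(A'')-Z(A')|\le\int_{A'}^{A''}\left(\frac N{4D}-\frac{|Z|^2}{A^2}\right)^{1/2}dA ,
$$

with a nonnegative quantity under the root. Both facts pass to uniform limits. Dividing by $A''-A'$ and letting the interval shrink shows that (a) implies (b). ∎

**Corollary.** *A continuous function $G^*$ on $\mathcal B$ is a uniform limit of gains of admissible media if and only if $0\le G^*\le2$. Simple media suffice. In particular, the constant 2 in Theorem 1 is the best possible at every amplitude, frequency and noise level.*

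*Proof.* Necessity is Theorem 1. For sufficiency we may assume $G^*>0$. The target $Z^*=1$, $N^*=8D/(A^2G^*)$ obeys Eq. (1) and has gain $G^*$. ∎

## V. Slow Modulations

The media of Sec. IV remember the input for many periods. The analytical treatment in Ref. [1], like much of the theory of SR, concerns the opposite situation, in which the medium is fixed and $\omega\to0$. The bound is then stronger.

For a constant signal $s=v$, let $m(v)$ be the stationary mean output, and let $N_{\rm st}(v)$ be the integral of the stationary covariance over all lags. Near a fixed phase $\tau=\omega t$, the signal tends to $A\cos\tau$ uniformly on bounded time intervals as $\omega\to0$. Solutions of Eq. (3) depend continuously on the signal over such intervals, and the constants of Lemma 1 do not depend on the signal. The mean and the covariance therefore tend to their stationary values. By Eq. (6) and dominated convergence,

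$$
Z\to Z_0=\langle m(A\cos\tau)\cos\tau\rangle,\qquad N\to N_0=\langle N_{\rm st}(A\cos\tau)\rangle . \tag{15}
$$

Lemma 2, with $\omega=0$ and $\psi=1$, shows that $m$ is locally Lipschitz and that $2D\,m'^2\le N_{\rm st}$ almost everywhere. Integrating by parts gives $Z_0=A\langle m'(A\cos\tau)\sin^2\tau\rangle$. Since $\langle\sin^4\tau\rangle=3/8$, the Cauchy–Schwarz inequality yields

$$
Z_0^2\le\frac38A^2\,\langle m'(A\cos\tau)^2\rangle\le\frac{3A^2N_0}{16D}. \tag{16}
$$

To see that this is sharp, choose $m^*$ with $m^{*\prime}(v)=\max(A^2-v^2,0)$. Take the variable $S_k$ of Eq. (14) with $\beta=1$. Then $S_k/k=f_k*u$, where $\int f_k=1$ and $0\le f_k\le1/k$. For a constant signal $v$, this variable has mean $v$ and variance at most $2D/k$.

Let $p_k$ be the reachable function with $\varrho(x)=m^{*\prime}(x/k)/k$ and $p_k(0)=m^*(0)$. The derivative of $v\mapsto p_k(kv)$ tends uniformly to $m^{*\prime}$, which is bounded and Lipschitz. Hence

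$$
p_k(S_k)=m^*(v)+m^{*\prime}(v)\,f_k*\xi+y^{\rm rem},\qquad\|y^{\rm rem}\|\to0,
$$

where the suprema in the norm (11) now run over constant signals $|v|\le A$. Steps 2 and 5 of Lemma 5 use only the boundedness of the signal, so they hold in this norm too. They give simple media for which $m\to m^*$, up to additive constants, and $N_{\rm st}\to2D(m^{*\prime})^2$, uniformly for $|v|\le A$. Because $m^{*\prime}(A\cos\tau)=A^2\sin^2\tau$, both inequalities in Eq. (16) become equalities in the limit. With Eq. (8), we obtain the following result.

**Theorem 3.** *Fix an admissible medium, a Lipschitz output and $A,D>0$. The limits (15) exist, and if $N_0>0$,*

$$
\lim_{\omega\to0}G\le\frac32 .
$$

*For every $A$ and $D$ this constant is the best possible, even among simple media.*

## VI. Discussion

We have found the complete relation between signal and noise for threshold-modulated neural media, on compact parameter ranges and up to arbitrarily small errors. The bound $G\le1$ of linear response is replaced by $3/2$ for slow sinusoids and by $2$ in general. Equation (10) shows what a gain costs: a medium with gain near 2 has a response that hardly depends on the input amplitude. The upper bounds use only the additive form of the input, the moment bounds and Lemma 1. They therefore extend to any array or cascade with these properties.

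Theorem 2 also settles the role of bistability and inhibition. Vilar, Solé and Rubí observed that SR does not require two stable states. In fact, every continuous curve below the ceiling is reproduced, to any accuracy, by a monostable medium with symmetric excitatory connections. It may have any prescribed number of peaks in noise level or in frequency, and these may lie above the input SNR. Measurements of the SNR with finite precision, over a compact range, cannot by themselves establish that a tissue of unknown size is bistable or contains inhibition.

The results have the following limits.

- The gain bounds concern functions of the distances to threshold. The potential $V_i=x_i+\vartheta$, which is the output used in Ref. [1], contains a noiseless copy of the modulation. For it, Eq. (1) holds after the Fourier amplitude of $\vartheta$ is subtracted from $Z$.
- Oscillations of the resistance, the other case in Ref. [1], are not equivalent to an additive signal and are not covered.
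- The media that we construct have no intrinsic noise, and we give no bound on their size or on their total synaptic strength.

The best gain available to a medium of given size, including the one-variable mean field model at finite frequency, remains to be determined.

## References

1. J. M. G. Vilar, R. V. Solé and J. M. Rubí, *Noise and periodic modulations in neural excitable media*, arXiv:cond-mat/9801261.
2. B. J. Gluckman *et al.*, Phys. Rev. Lett. **77**, 4098 (1996).
3. M. I. Dykman *et al.*, Nuovo Cimento D **17**, 661 (1995).
4. M. DeWeese and W. Bialek, Nuovo Cimento D **17**, 733 (1995).
5. J. Casado-Pascual, C. Denk, J. Gómez-Ordóñez, M. Morillo and P. Hänggi, arXiv:cond-mat/0211692.
6. P. Hänggi, M. E. Inchiosa, D. Fogliatti and A. R. Bulsara, Phys. Rev. E **62**, 6155 (2000).
7. F. Duan, F. Chapeau-Blondeau and D. Abbott, arXiv:cond-mat/0609150.
8. W. B. Davenport, J. Appl. Phys. **24**, 720 (1953).
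9. J. M. G. Vilar and J. M. Rubí, Phys. Rev. Lett. **78**, 2882 (1997).
10. J. M. Hammersley, J. R. Stat. Soc. B **12**, 192 (1950); D. G. Chapman and H. Robbins, Ann. Math. Stat. **22**, 581 (1951).
11. A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).
12. A. Dechant, *Finite-frequency fluctuation-response inequality*, arXiv:2510.15228.
13. E. Kwon, H.-M. Chun, H. Park and J. S. Lee, arXiv:2605.05038; J. Zheng and Z. Lu, arXiv:2608.20328.
14. M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. **63**, 109 (2011).
15. O. Butkovsky and M. Scheutzow, Commun. Math. Phys. **379**, 1001 (2020).
16. I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).
17. D. Mikulincer and D. Reichman, arXiv:2207.05275.
18. S. Boyd and L. O. Chua, IEEE Trans. Circuits Syst. **32**, 1150 (1985).
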